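# Beating $\varepsilon^{-7/4}$ for Approximate Local Minima in Almost-Linear Time Would Beat Conjugate Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized reduction from solving an arbitrary $d\times d$ linear system of condition number about $\varepsilon^{-7/4}$ to finding an $\varepsilon$-critical point of a function with Lipschitz gradient and Hessian. The function is an explicit differentiable circuit. Up to subpolynomial factors, its size is $d^2$ plus the cost of a matrix-vector product.

Consequently, in unit-cost real arithmetic, any algorithm that finds approximate local minima of size-$N$ circuits in time $N^{1+o(1)}\varepsilon^{-7/4+c}$ would solve dense systems of condition number $\kappa$ in time $d^{2+o(1)}\kappa^{1-4c/7+o(1)}$. For least squares with a mildly non-convex penalty, and with matrices given by circuits, we also prove the converse.

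# 1 Introduction

A point $x$ is an *$\varepsilon$-critical point* of $f$ if $\|\nabla f(x)\|\le\varepsilon$. It is an *$\varepsilon$-approximate local minimum* if in addition $\nabla^2f(x)\succeq-\sqrt\varepsilon\,\mathbf I$. Suppose that $f$ has Lipschitz gradient and Hessian and is computed by a differentiable circuit of size $N$. The algorithm FastCubic of Agarwal, Allen-Zhu, Bullins, Hazan and Ma [1] then finds an $\varepsilon$-approximate local minimum in time $\tilde O(N\varepsilon^{-7/4})$. Carmon et al. [7] obtained the same bound concurrently.

The exponent $7/4$ was recently shown to be optimal for algorithms that see $f$ only through values and gradients [22, 23]. The claim in [1], however, concerns running time, and its input is a circuit that the algorithm can read. Such access can matter. Some linear systems are solved faster from their entries than their matrix-vector query complexity would suggest [12, Section 1.4]. Could an algorithm that reads the circuit beat FastCubic?

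We show that such an algorithm would settle a much older question. Conjugate gradient on the normal equations solves a system $\mathbf Ax=b$ of condition number $\kappa$ with $\tilde O(\kappa)$ matrix-vector products. We know of no worst-case polynomial improvement on the resulting running time, even for explicit dense matrices with $\kappa$ a small power of the dimension.

**Theorem** (informal). *Given a $d\times d$ system of condition number $\kappa$, one can sample a circuit for a function with Lipschitz gradient and Hessian such that every $\varepsilon$-critical point, for $\varepsilon\approx\kappa^{-4/7}$, encodes a vector that halves the residual. Up to subpolynomial factors, the circuit has $d$ inputs and costs $d^2$ operations plus one product with the matrix and one with its transpose.*

**Corollary 1.1** (informal). *Suppose that, in unit-cost real arithmetic, $\varepsilon$-approximate local minima of all size-$N$ circuits with Lipschitz gradient and Hessian can be found in time $N^{1+o(1)}\varepsilon^{-a}$. Then dense linear systems can be solved to inverse-polynomial accuracy in time*
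$$d^{2+o(1)}\,\kappa^{4a/7+o(1)}.$$

At $a=7/4$ this is the running time of conjugate gradient, so the reduction loses nothing in the exponent. It is also tight for the two neighboring smoothness classes.

| Lipschitz derivatives | Known running time | Time $N^{1+o(1)}\varepsilon^{-a}$ gives a linear solver with dependence |
|---|---|---|
| first | $O(N\varepsilon^{-2})$, gradient descent | $\kappa^{a/2+o(1)}$ |
| first and second | $\tilde O(N\varepsilon^{-7/4})$ [1, 7] | $\kappa^{4a/7+o(1)}$ |
| first to third | $\tilde O(N\varepsilon^{-5/3})$ [8] | $\kappa^{3a/5+o(1)}$ |

Table 1: Known running times and the consequences of improving them.

These are reductions, and they give lower bounds only if linear systems are hard. Because of the $d^2$ overhead, they give no fast solver for very sparse matrices. They also do not address the finite-sum bound of [1].

## 1.1 Related work

**Lower Bounds for Queries.** Carmon et al. [9, 10] proved lower bounds of $\varepsilon^{-3/2}$ for arbitrary derivative queries and $\varepsilon^{-12/7}$ for deterministic gradient methods under a Lipschitz Hessian. Zhou [23] obtained the sharp deterministic exponents $7/4$ and $5/3$. Randomized versions appear in [22, 24], and the exponent in [24] is the $\sigma_p$ of our Theorem 1. These proofs hide information from the algorithm, so they do not bound the running time when the function is given in full.

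**Hardness for Explicit Inputs.** When $\varepsilon$ is exponentially small, finding critical points of circuits is CLS-complete on a box [13] and PLS-complete without constraints [15]. These results do not determine the polynomial dependence on $1/\varepsilon$. Kyng and Zhang [17] and Bafna and Vyas [3] give fine-grained reductions among problems about linear equations. FastCubic reduces local minima to linear systems and eigenvectors. We are not aware of an earlier tight reduction in the other direction.

**Ideas That We Borrow.** Our outer iteration is the splitting of Peaceman and Rachford [18], in the form used in [4]. Rubinstein [19] used error-correcting codes to make fixed-point constructions robust in the Euclidean norm. Our code is analog and based on an expanding map, as in [11]. To evaluate it quickly we use sketched repeated squaring, as in [2, 21]. The checkpoint schedule resembles Bennett's [6].

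## 1.2 Our Techniques

FastCubic makes $T=\varepsilon^{-3/2}$ steps, each costing about $k=\varepsilon^{-1/4}$ Hessian-vector products. We must make all of this work useful for a single system of condition number $kT$. The objective $\|\mathbf Ax-b\|^2$ reaches only condition number $1/\varepsilon$. The improvement rests on four observations.

The *first observation* is that a system of condition number $kT$ can be solved in $T$ steps, each solving a system of condition number about $k$. Every step shrinks the residual by a known factor, so progress can be checked. The inner systems fit into one fixed quadratic, which does not affect the Lipschitz constant of the Hessian.

The *second observation* concerns precision. A step can afford to move only a short distance, but it must write a vector to relative accuracy $1/T$. We therefore wind the space of vectors into a small ball. Any two stored vectors are then close together, while the decoded vector is almost insensitive to perturbations.

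The *third observation* concerns consistency. A critical point has no history, so its stored vectors may be wrong. We show that a large penalty for a wrong vector can be switched on at a cost polylogarithmic in its weight. When the penalty is released, either the vector is right or the objective drops.

The *fourth observation* is that a cheap error must not erase much progress. We keep a checkpoint worth $2^j$ steps at spatial scale $2^j$. One periodic clock variable schedules everything, and it can come to rest only when the system is solved.

# 2 Preliminaries and Main Theorem

We write $\|\cdot\|$ for Euclidean and operator norms and $\log$ for $\log_2$. Fix an integer $p\ge1$. Hidden constants depend only on $p$.

**Definition 2.1.** *The class $\mathcal F_p$ consists of the smooth functions $f:\mathbb R^D\to\mathbb R$, in any dimension, with $f(0)-\inf f\le1$ and $\|\nabla^jf(x)\|\le1$ for all $x$ and all $2\le j\le p+1$.*

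Fix a smooth nonincreasing function $\chi$ with $|\chi'|\le2$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$\mathrm{rl}(t)=\int_{-\infty}^t\chi(2-t')\,dt',\qquad \mathrm{sq}_c(v)=\chi(\|v\|^2/c^2)\,v .$$
The function $\mathrm{rl}$ is nonnegative, convex and $1$-Lipschitz, with $t_+-1\le\mathrm{rl}(t)\le t_+$. The map $\mathrm{sq}_c$ is $9$-Lipschitz, is the identity for $\|v\|\le c$, and satisfies $\|\mathrm{sq}_c(v)\|\le\min\{\|v\|,\sqrt2c\}$.

**Definition 2.2.** *A circuit has real constants, addition and multiplication gates, and smooth univariate gates from a fixed finite list. A circuit for a matrix $\mathbf A$ computes $v\mapsto(\mathbf Av,\mathbf A^\top v)$. The size $N$ of an instance is its number of gates plus the square of its dimension.*

The list contains $\chi$, $\mathrm{rl}$, $\sin$, $\cos$, $\exp$, a smooth function equal to $t^{-1/2}$ on $[1/4,4]$, its derivative, and the staircase of Appendix D. Algorithms perform real arithmetic, and evaluate gates and their first two derivatives, at unit cost. By back-propagation [5], gradients and Hessian-vector products then take time $O(N)$, as in [1, Appendix A]. Norm bounds and membership in $\mathcal F_p$ are promises about the input.

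## 2.1 Main Results

Let $\sigma_p=\frac{3p+1}{2p}$, so that $\sigma_1=2$, $\sigma_2=7/4$ and $\sigma_3=5/3$.

> **Theorem 1.** *Suppose we are given a unit vector $b$, a number $\kappa\ge2$, and a circuit for $\mathbf A\in\mathbb R^{d\times d}$ with $\|\mathbf A\|\le1$ and $\|\mathbf A^{-1}\|\le\kappa$. Let $N\ge d^2$ be the size of this instance. For some $\Gamma=(2^{\sqrt{\log\kappa}}\log 2d)^{O(1)}$, a randomized algorithm running in time $\Gamma N$ outputs*
>
> - *an accuracy $\varepsilon\in[\kappa^{-1/\sigma_p}/\Gamma,\,1]$, and*
> - *circuits for $f:\mathbb R^D\to\mathbb R$, $X:\mathbb R^D\to\mathbb R^d$ and $\mathbf B\in\mathbb R^{D\times D}$, where $D\le\Gamma d$.*
>
> *With probability at least $0.9$ the following all hold:*
>
> (a) *$f\in\mathcal F_p$.*
>
> (b) *Every $\varepsilon$-critical point $x$ of $f$ satisfies $\|\mathbf AX(x)-b\|\le1/2$.*
>
> (c) *$\|\mathbf B\|\le1$, and $\|\nabla^2f(x)-\mathbf B^\top\mathbf B\|\le\varepsilon^{1-1/p}$ for all $x$.*

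Whether the residual has been halved can be checked. Repetition therefore amplifies the success probability, and iterative refinement reaches accuracy $\delta$ in $O(\log(1/\delta))$ rounds.

For $p=2$, call an instance $(f,\mathbf B,\varepsilon)$ satisfying (a) and (c) a *penalized least squares* instance. Here $f$ is $\frac12\|\mathbf Bx\|^2$ plus a possibly non-convex term of curvature at most $\sqrt\varepsilon$. Its $\varepsilon$-critical points are exactly its $\varepsilon$-approximate local minima.

Let $\mathsf{lin}$ be the infimum of the numbers $a\ge0$ such that, for every $\delta>0$, some algorithm halves the residual with probability at least $1/2$ in time $O_{a,\delta}(N^{1+\delta}\kappa^a)$. Conjugate gradient gives $\mathsf{lin}\le1$. Using $\varepsilon^{-a}$ in place of $\kappa^a$, define $\mathsf{crit}_p$ for finding $\varepsilon$-critical points in $\mathcal F_p$, and $\mathsf{pls}$ for finding them in penalized least squares instances.

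**Corollary 2.3.** *We have*
$$\mathsf{crit}_p\ge\sigma_p\cdot\mathsf{lin}\qquad\text{and}\qquad\tfrac74\,\mathsf{lin}\le\mathsf{pls}\le\tfrac32+\tfrac14\,\mathsf{lin}.$$
*In particular, if $\mathsf{lin}=1$ then all three exponents in Table 1 are optimal. Moreover, $\mathsf{pls}=7/4$ if and only if $\mathsf{lin}=1$.*

**A Known Subroutine.** We use the following fast Johnson–Lindenstrauss transform. It combines [16] with the restricted isometry property of [20], in the high-probability form of [14, Chapter 12].

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. Let $n'\ge2$ be a power of two, $\delta\in(0,1/2)$, and $Y\subset\mathbb R^{n'}$ a finite set with $|Y|\ge2$. Let $m\ge(\delta^{-1}\log n')^C\log|Y|$. Form $\boldsymbol\Pi$ from $m$ random rows of the $\pm1$ Walsh–Hadamard matrix, with random column signs, scaled by $m^{-1/2}$. With probability at least $1-1/n'$, every $x\in Y$ satisfies $\big|\|\boldsymbol\Pi x\|-\|x\|\big|\le\delta\|x\|$.*

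# 3 Our Reduction at Unit Scale

Let $\mathbf S\in\mathbb R^{n\times n}$ be skew-symmetric with $\|\mathbf S\|\le1$ and $n\ge2$. Write $\mathbf M_\nu=\mathbf S+\nu\mathbf I$, so that
$$\|\mathbf M_\nu x\|^2=\|\mathbf Sx\|^2+\nu^2\|x\|^2.\tag{3.1}$$
Fix $k\ge1$ and $T=2^J$ with $J\ge1$ an integer. Put $\lambda=1/k$ and $\mu=1/(kT)$.

We call a number *tame* if it is at most $(2^{\sqrt{\log kT}}\log n)^{O(1)}$. A map is *tame* if its derivatives of orders $1,\dots,p+1$ have a uniform tame bound. The map itself need not be bounded.

> **Theorem 2.** *There is a tame $\Gamma\ge1$ with the following property. Given a unit vector $b$ and a circuit for $\mathbf S$, of instance size $N$, one can sample in time $\Gamma N$ circuits for $F:\mathbb R^D\to\mathbb R$, $X:\mathbb R^D\to\mathbb R^n$ and $\mathbf B_0\in\mathbb R^{D\times D}$, with $D\le\Gamma n$. With probability at least $0.9$:*
>
> (a) *If $\|\nabla F(x)\|\le1$, then $\|b-\mathbf M_\mu X(x)\|\le1/4$.*
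>
> (b) *$F(0)-\inf F\le\Gamma T$.*
>
> (c) *The derivatives of $F(x)-\frac12\|\mathbf B_0x\|^2$ of orders $1,\dots,p+1$ have norm at most $\Gamma$. Both $\|\mathbf B_0\|^2$ and $\|\nabla^2F\|$ are at most $\Gamma k^2$.*

**Roadmap.** Section 4 derives the main results from Theorem 2. Section 5 constructs registers that store vectors to high precision. Section 6 shows how to load the solution of an inner system into a register. Section 7 assembles $F$.

# 4 Theorem 2 implies Theorem 1

*Proof of Theorem 1.* Let $r$ be the largest power of $1/2$ with $r^{-(3p+1)/2}\ge5\kappa$. Apply Theorem 2 to the right-hand side $(b,0)$, with
$$\mathbf S=\begin{pmatrix}0&\mathbf A\\-\mathbf A^\top&0\end{pmatrix},\qquad k=r^{-(p-1)/2},\qquad T=r^{-(p+1)}.$$
Then $5\kappa\le kT=O(\kappa)$. With $\Gamma$ from Theorem 2, set
$$\varepsilon=(r/\Gamma)^p=(kT)^{-1/\sigma_p}\Gamma^{-p},\qquad f(x)=\varepsilon rF(x/r),\qquad\mathbf B=\sqrt{\varepsilon/r}\,\mathbf B_0 .$$

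The initial gap of $f$ is at most $\varepsilon r\Gamma T\le1$. Both $\|\nabla^2f\|$ and $\|\mathbf B\|^2$ are at most $\varepsilon\Gamma k^2/r\le1$. For $3\le j\le p+1$ we have $\|\nabla^jf\|\le\Gamma\varepsilon r^{1-j}\le1$. Also $\|\nabla^2f-\mathbf B^\top\mathbf B\|\le\Gamma\varepsilon/r=\varepsilon^{1-1/p}$. This proves (a) and (c).

If $\|\nabla f(x)\|\le\varepsilon$, then $y=X(x/r)$ satisfies $\|(b,0)-\mathbf M_\mu y\|\le1/4$. By (3.1), $\|y\|\le\kappa\|\mathbf M_\mu y\|\le5\kappa/4$, and hence $\mu\|y\|\le1/4$. Thus $\|(b,0)-\mathbf Sy\|\le1/2$, and the second block of $y$ is the vector required in (b). Enlarging $\Gamma$ finishes the proof. □

*Proof of Corollaries 1.1 and 2.3.* Run an algorithm with time bound $O(N^{1+\delta}\varepsilon^{-a})$ on the instance from Theorem 1, and stop it if it exceeds that bound. With constant probability this halves the residual, in time
$$O\big((\Gamma^2N)^{1+\delta}\,\Gamma^a\,\kappa^{a/\sigma_p}\big).$$
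Since $\Gamma=\kappa^{o(1)}\mathrm{polylog}(2d)$, the lower bounds on $\mathsf{crit}_p$ and $\mathsf{pls}$ follow. A dense matrix has $N=O(d^2)$, which gives Corollary 1.1. The upper bound on $\mathsf{pls}$ is proved in Appendix E. □

# 5 Registers and Their Decoding Lemma

We first wind $\mathbb R^n$ into a unit sphere while almost preserving lengths of curves. The proof is in Appendix A.

**Lemma 5.1.** *In time $\tilde O(n^2)$ one can sample a circuit for a map $\phi:\mathbb R^n\to\mathbb R^m$ with $m=\tilde O(n)$. With probability at least $0.9$, for all $y$ and all $1\le j\le p+2$,*
$$\|\phi(y)\|=1,\qquad\|\phi'(y)^\top\phi'(y)-\mathbf I\|\le\tfrac1{10},\qquad\|\nabla^j\phi(y)\|\le C_\phi .$$
*Here $\phi'$ is the Jacobian, and $C_\phi\ge2$ depends only on $p$.*

This is the only randomness in the construction, and we assume from now on that it succeeds. Put $\tau=1/(100C_\phi)$, and let $\ell$ be a tame integer to be fixed in Section 7.

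A *register* is a tuple $z=(z_0,z_1,\dots,z_\ell)\in\mathbb R^n\times(\mathbb R^m)^\ell$. Ideally it holds a vector $x$ in the form $z_0=x$ and $z_l=\phi(2^lx)$. We decode an arbitrary register by setting $y_0=z_0$ and
$$e_l=z_l-\phi(2y_{l-1}),\qquad y_l=2y_{l-1}+\phi'(2y_{l-1})^\top e_l .\tag{5.1}$$
The decoding error is measured by $E_l=\tau^{-2}\sum_{i=1}^l\|e_i\|^2$, and we write $E=E_\ell$.

Let $\mathrm{cap}(t)=t-\mathrm{rl}(t-9)$. This function is nondecreasing, equals $t$ for $t\le9$, and is a constant at most $10$ for $t\ge10$. Define two gates and a penalty:
$$\gamma=\chi(E),\qquad\bar\gamma=\chi(E/2),\qquad W=\tau^{-2}\sum_{l=1}^\ell\Big[10-\chi(E_{l-1})\big(10-\mathrm{cap}(\|e_l\|^2)\big)\Big].$$
Note that $\gamma>0$ implies $E<2$, and hence $\bar\gamma=1$. Put $\bar W=10\ell/\tau^2$. The following lemma is proved in Appendix B.

**Lemma 5.2.**

(a) *On $\{E<9\}$, the derivatives of $y_\ell$ of orders $1,\dots,p+1$ are $O(1)$, and $\|2^{-\ell}y_\ell-z_0\|\le1$. The functions $\gamma$, $\bar\gamma$ and $W$ are tame everywhere.*

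(b) *$\min\{E,1\}\le W\le\bar W\min\{E,1\}$.*

(c) *If $l\ge1$ and $\|z_l\|>2$, then $\langle\nabla_{z_l}W,z_l\rangle\ge0$.*

(d) *If $\|z_l\|\le2$ for all $l\ge1$, then some direction $\xi$ with $\|\xi_0\|\le1$ and $\max_l\|\xi_l\|\le4$ satisfies $\langle\nabla W,\xi\rangle\ge W/\bar W$.*

# 6 Loading a Register at Small Cost

A *cell* has variables $u,v\in\mathbb R^n$ and a register $z$. It also has a fixed matrix $\bar{\mathbf M}=\mathbf I+\mathbf S/\nu$ with $\nu\in[\lambda,\infty]$. Thus $\|\bar{\mathbf M}^{-1}\|\le1$ and $\|\bar{\mathbf M}\|\le1+k$. Given a *target* $\rho$, the cell should hold $\bar{\mathbf M}^{-1}\rho$.

For an accuracy $\eta\in(0,1)$ and a weight $\Lambda\ge2$, set
$$L=\ln(1+\Lambda),\qquad\Delta_1=1+L\bar W,\qquad R=\frac{2(\Delta_1+3)}\eta,\qquad\Omega=\frac{6(1+\Lambda R)}\eta .$$
Let $\psi(t)=\mathrm{rl}(t)-\mathrm{rl}(t-6R)$, so that $0\le\psi\le6R$ and $0\le\psi'\le1$. The *value* of the cell is $\mathrm{val}(z)=\mathrm{sq}_2(2^{-\ell}y_\ell/R)$. Its *potential* is
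$$
\begin{aligned}
V={}&\frac\Omega2\Big[\|\bar{\mathbf M}u-v\|^2+\|v\|^2-2\langle\mathrm{sq}_{20}(v),\rho\rangle+\|\rho\|^2\Big]+2\sum_{l=0}^\ell\sqrt{1+\|z_l\|^2}\\
&+\omega_1\,\psi\big(\|z_0-Ru\|-\Delta\big)+\omega_2\,W(z).
\end{aligned}\tag{6.1}
$$
The parameters satisfy $\|\rho\|\le2$, $\omega_1,\omega_2\in[0,\Lambda]$ and $\Delta\in[1,\Delta_1]$. The potential is smooth and nonnegative. We call the sum of square roots the *confining term*, and we omit the argument of $\psi$ when it is the one in (6.1).

The cell is *idle* when $\rho=0$ and $\omega_1=\omega_2=0$. To load a target $\rho$, we go through three stages. In each stage $\theta$ runs from $0$ to $1$.

| Stage | Target | $\omega_1$ | $\omega_2$ | $\Delta$ |
|---|---|---|---|---|
| 1 | $\theta\rho$ | $0$ | $0$ | $1$ |
| 2 | $\rho$ | $e^{L\theta}-1$ | $0$ | $1$ |
| 3 | $\rho$ | $\Lambda$ | $e^{L\theta}-1$ | $1+\theta L\bar W$ |

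Let $C_0=24LR+L\bar W(12\ell+13)$. Then $C_0=O(\ell^2\eta^{-1}\log^2\Lambda)$, which grows much more slowly than $\Lambda$.

**Main Lemma 1.**

(a) *In every stage, $\|\nabla_{u,v,z}V\|\le1$ implies $\partial_\theta V\le C_0$.*

(b) *With target $\theta\rho$, $\omega_1=0$ and any fixed $\omega_2$, the condition $\|\nabla_{u,v}V\|\le1$ implies $|\partial_\theta V|\le4$.*

(c) *Suppose that $\|\rho\|\le1$, $\|\nabla_{u,v}V\|\le1$, $E\le2$ and $\psi<1$. Then $\|\mathrm{val}(z)-\bar{\mathbf M}^{-1}\rho\|\le\eta$.*

*Proof.* Suppose $\|\nabla_{u,v}V\|\le1$, and put $g=1+\omega_1R$. Here $\rho$ denotes the current target. The gradient in $u$ gives $\|\bar{\mathbf M}u-v\|\le g/\Omega$. The gradient in $v$ then gives $\|v-\mathrm{sq}_{20}'(v)^\top\rho\|\le2g/\Omega$. Hence $\|v\|<20$, where $\mathrm{sq}_{20}$ is the identity. It follows that
$$\|v-\rho\|\le2g/\Omega,\qquad\|u-\bar{\mathbf M}^{-1}\rho\|\le3g/\Omega\le\eta/2.\tag{6.2}$$

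For (b), we have $g=1$ and $\partial_\theta V=\Omega\langle\theta\rho-v,\rho\rangle$. The bound follows from (6.2). It also covers Stage 1 in (a).

For (c), the condition $\psi<1$ gives $\|z_0-Ru\|<\Delta_1+2$. Lemma 5.2(a) then gives $\|2^{-\ell}y_\ell/R-u\|\le(\Delta_1+3)/R=\eta/2$. Together with (6.2), this puts $2^{-\ell}y_\ell/R$ within $\eta$ of $\bar{\mathbf M}^{-1}\rho$. Its norm is therefore at most $2$, so it equals $\mathrm{val}(z)$.

*Stage 2.* By (6.2), $\|u\|\le3$. Suppose $\|z_0\|>3R$. In the unit direction $z_0/\|z_0\|$, the $\psi$ term has nonnegative derivative and the confining term has derivative greater than $1$. This contradicts the gradient bound. So the argument of $\psi$ is at most $6R$, and convexity on that range gives $\psi\le6R\psi'$. The gradient in $z_0$ gives $\omega_1\psi'\le3$. Therefore
$$\partial_\theta V=L(\omega_1+1)\psi\le24LR.$$

*Stage 3.* Lemma 5.2(c) and the same radial argument give $\|z_l\|\le2$ for all $l\ge1$. Pair $\nabla_zV$ with the direction $\xi$ of Lemma 5.2(d). The pairing is at most $4(\ell+1)$. The confining term contributes at least $-8(\ell+1)$, and the $\psi$ term contributes at least $-\Lambda\psi'$. Hence
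$$\omega_2W\le\bar W\big(12(\ell+1)+\Lambda\psi'\big).$$
The growth of $\Delta$ cancels the term involving $\Lambda\psi'$:
$$\partial_\theta V=L(\omega_2+1)W-L\bar W\Lambda\psi'\le L\bar W(12\ell+13).\qquad\square$$

# 7 Main Construction for Theorem 2

Define
$$\Phi(x)=1000\,T\,\|b-\mathbf M_\mu x\|^2,\qquad\beta=\Big(\frac{T-1}{T+1}\Big)^2 .$$
We have $1-\beta\le4/T$ and $\beta^T\le e^{-4}<1/50$.

A *program* takes an input $a\in\mathbb R^n$ and makes $q$ calls. Call $i$ has a fixed cell matrix $\bar{\mathbf M}_i$. Its query $\rho_i$ is an affine function of $a$ and the earlier answers. Its answer $\hat u_i$ is *correct* if either $\|\rho_i\|>1$ or $\|\hat u_i-\bar{\mathbf M}_i^{-1}\rho_i\|\le\eta$. The output $\hat x$ is an affine function of $a$ and all the answers.

**Main Lemma 2.** *There are tame $q$ and $1/\eta$, depending only on $k$ and $T$, and programs Step and Copy with the following property. If $\Phi(a)\le\Phi(0)$ and all answers are correct, then*
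$$\Phi(\hat x)\le\beta\Phi(a)+1\ \text{ for Step},\qquad\Phi(\hat x)\le\Phi(a)+1\ \text{ for Copy}.$$
*The output of Copy depends only on its answers. Both programs use $O(q)$ vector operations and products with $\mathbf S$, with scalar coefficients bounded by $(kT)^{O(1)}$.*

The proof is in Appendix C. To prevent a bad output from destroying progress, we use
$$\mathrm{best}(a,x)=a+\chi\big(2+\Phi(x)-\Phi(a)\big)(x-a).$$
The coefficient is $0$ when $\Phi(x)\ge\Phi(a)$, and it is $1$ when $\Phi(x)\le\Phi(a)-1$. By convexity of $\Phi$,
$$\Phi(\mathrm{best}(a,x))\le\min\{\Phi(a),\ \Phi(x)+1\}.\tag{7.1}$$

**The variables.** For each height $j=0,\dots,J$ we create a left bank and a right bank of $q$ cells each. Banks at height $0$ use the matrices of Step, and the others use those of Copy.

A cell at height $j$ is stored at scale $2^j$. Its actual coordinates are $2^j(u,v,z)$, and it contributes $2^jV$ to the objective. The gradient of this contribution in the actual coordinates is $\nabla_{u,v,z}V$. Let $w$ collect all the actual coordinates.

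**The tree.** Take a complete binary tree with $T$ leaves, at height $0$. A node $t$ uses the bank $\mathcal O_t$ of its height and side, with the root counted as left. Its children are $t'$ on the left and $t''$ on the right.

Each node has an input $a_t$ and an output $a_t^+$, both functions of $w$. We set $a_{\rm root}=0$, $a_{t'}=a_t$ and $a_{t''}=a_{t'}^+$. A leaf runs Step on $a_t$, and an inner node runs Copy on $a_{t''}^+$. In both cases the answers are the values of the cells in $\mathcal O_t$. If $\hat x_t$ is the output of the program, then
$$a_t^+=\mathrm{best}(a_t,\hat x_t).$$

Define sets of cells by $\mathcal I_{\rm root}=\emptyset$, $\mathcal I_{t'}=\mathcal I_t$ and $\mathcal I_{t''}=\mathcal I_t\cup\mathcal O_{t'}$. Then $a_t$ depends only on the values in $\mathcal I_t$, and $a_t^+$ depends only on those in $\mathcal I_t\cup\mathcal O_t$. If $t$ has height $j$, then $\mathcal I_t$ consists of banks of height at least $j$ and is disjoint from $\mathcal O_t$.

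For a set of cells, let $\gamma(\cdot)$ and $\bar\gamma(\cdot)$ denote the products of their gates. The $i$-th cell of $\mathcal O_t$ will receive the target
$$\bar\rho_i=\bar\gamma\big(\mathcal I_t\cup\mathcal O_{t'}\cup\mathcal O_{t''}\cup\{\text{first }i-1\text{ cells of }\mathcal O_t\}\big)\cdot\mathrm{sq}_1(\rho_i).$$
Here and below, terms involving children are omitted at a leaf.

A node of height $j$ should make $2^j$ steps of progress. We penalize its shortfall by
$$\delta_t=\Phi(a_t^+)-\beta^{2^j}\Phi(a_t),\qquad U_t=\Lambda_0\,\gamma(\mathcal I_t\cup\mathcal O_t)\,\mathrm{rl}(\delta_t),\qquad\Lambda_0=\Lambda/8000 .$$
By (7.1), $\Phi(a_t^+)\le\Phi(a_t)\le\Phi(0)=1000T$ for every $w$. Thus $\delta_t\le4000\cdot2^j$, and
$$0\le U_t\le2^{j-1}\Lambda.\tag{7.2}$$

**The parameters.** Regard the queries and the $\delta_t$ as functions of the cell values, which have norm at most $3$. Each is a composition of $O(J)$ affine maps, maps $\mathrm{best}$ and evaluations of $\Phi$. All inputs $a_t$ have norm at most $2/\mu$, and all the affine maps have coefficients of norm $(kT)^{O(q)}$. So the derivatives of these functions up to order $p+1$ are at most $(kT)^{O(qJ)}$. Choose $\ell=O(qJ\log kT)$ so that $2^\ell$ exceeds this bound.

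Then choose a tame $\Lambda$ such that
$$\Lambda_0\ge(C_0+8)(4q+1)(J+1).\tag{7.3}$$
This is possible because $C_0$ depends only polylogarithmically on $\Lambda$.

**The schedule.** A *transition* is a family of functions $H_\theta(w)$, for $\theta\in[0,1]$, that begins where the previous transition ended. We start with $H_{\rm idle}$, the sum of the contributions of all cells when idle, and execute Run(root).

---
**Algorithm 1** Run($t$), for a node $t$ of height $j$

1. If $t$ is not a leaf, call Run($t'$) and then Run($t''$).
2. For $i=1,\dots,q$, take cell $i$ of $\mathcal O_t$ through the three stages, with target $\bar\rho_i$.
3. *Commit.* In one linear interpolation, add $U_t$, remove $U_{t'}$ and $U_{t''}$, lower $\omega_1$ to $0$ in $\mathcal O_t$, and lower $\omega_2$ to $0$ in $\mathcal O_{t'}\cup\mathcal O_{t''}$.
4. For $i=1,\dots,q$, change the target of cell $i$ of $\mathcal O_t$ along $(1-\theta)\bar\rho_i$.
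---

By induction, the net effect of Run($t$) is to add $U_t+2^j\Lambda\sum_{\mathcal O_t}W$, leaving all lower banks idle. One *last transition* removes these terms for the root by linear interpolation. This returns us to $H_{\rm idle}$.

**Main Lemma 3.** *In any transition, suppose that $\|\nabla_wH_\theta(w)\|\le1$. Then:*

(a) *In Lines 2 and 4, $\partial_\theta H_\theta\le2^jC_0$.*

(b) *In Line 3, $\partial_\theta H_\theta\le4\Lambda_0$.*

(c) *In the last transition, either $\|b-\mathbf M_\mu a^+_{\rm root}\|\le1/4$ or $\partial_\theta H_\theta\le-40\Lambda_0T$.*

*Proof.* The variables $u,v$ of a cell never appear outside its own potential. While a cell is being loaded, its register also appears in no other term, and its target does not depend on it. Thus (a) follows from Main Lemma 1(a) and (b).

In Line 3,
$$\partial_\theta H_\theta=U_t-U_{t'}-U_{t''}-2^j\Lambda\sum_{\mathcal O_t}\psi-2^{j-1}\Lambda\sum_{\mathcal O_{t'}\cup\mathcal O_{t''}}W .$$
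This is nonpositive if $U_t=0$. By (7.2) and Lemma 5.2(b), it is also nonpositive if some cell of $\mathcal O_t$ has $\psi\ge1$, or if some cell of a child has $E>1$.

In the remaining case, all cells of $\mathcal I_t\cup\mathcal O_t$ have $E<2$, and all cells of the children have $\gamma=1$. Hence $\bar\rho_i=\mathrm{sq}_1(\rho_i)$ for every $i$. By Main Lemma 1(c), every answer is correct.

At a leaf, Main Lemma 2 and (7.1) now give $\delta_t\le2$, so $U_t\le2\Lambda_0$. At an inner node they give $\Phi(a_t^+)\le\Phi(a_{t''}^+)+2$. Therefore
$$\delta_t\le2+\delta_{t''}+\beta^{2^{j-1}}\delta_{t'},\qquad\text{and so}\qquad\mathrm{rl}(\delta_t)\le4+\mathrm{rl}(\delta_{t'})+\mathrm{rl}(\delta_{t''}).$$
The gates in $U_{t'}$ and $U_{t''}$ both equal $\gamma(\mathcal I_t)$, which is at least the gate in $U_t$. This proves (b).

In the last transition, $\partial_\theta H_\theta=-U_{\rm root}-T\Lambda\sum_{\mathcal O_{\rm root}}W$. If a root cell has $E>1$, this is at most $-T\Lambda$. Otherwise the gate in $U_{\rm root}$ equals $1$, and a residual greater than $1/4$ gives
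$$U_{\rm root}\ge\Lambda_0\Big(1000T\big(\tfrac1{16}-\tfrac1{50}\big)-1\Big)\ge40\Lambda_0T.\qquad\square$$

## 7.1 Correctness Half of Theorem 2

Number the transitions in order. If transition $i$ belongs to Lines 2–4 of a node of height $j$, give it *length* $P_i=2^j$. Let its *cost* $c_i$ be the bound in Main Lemma 3(a) or (b). These lengths sum to $P'=(4q+1)(J+1)T$, and these costs sum to at most $C_0P'+8\Lambda_0T$.

Choose the length of the last transition so that the total length $P$ is the power of two in $[2P',4P')$. Choose its cost so that $\sum_ic_i=-2P$. By (7.3),
$$0\ge c_{\rm last}\ge-(C_0+8)P'-8\Lambda_0T\ge-40\Lambda_0T.\tag{7.4}$$

We now add a clock variable $s$. Let $\zeta(x)=\chi(5/2-2x)$, which is nondecreasing, equals $0$ for $x\le1/4$, and equals $1$ for $x\ge3/4$. Put $s_i=\sum_{i'<i}P_{i'}$. For $s\in[s_i,s_i+P_i]$, define
$$F(w,s)=H^{(i)}_\theta(w)-\theta c_i-\sum_{i'<i}c_{i'}-2s,\qquad\theta=\zeta\Big(\frac{s-s_i}{P_i}\Big),\tag{7.5}$$
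where $H^{(i)}$ is transition $i$. Consecutive formulas agree near their common endpoint. Since $\sum_ic_i=-2P$, the function extends smoothly to all $s\in\mathbb R$ with period $P$. Let $X(w,s)=a^+_{\rm root}(w)$.

*Proof of Theorem 2(a) and (b).* Suppose that $\|\nabla F(w,s)\|\le1$ but the residual of $X$ exceeds $1/4$. Main Lemma 3 and (7.4) give $\partial_\theta H^{(i)}_\theta\le c_i$ for the current transition. Hence
$$\partial_sF=\frac{\zeta'}{P_i}\big(\partial_\theta H^{(i)}_\theta-c_i\big)-2\le-2,$$
which is a contradiction. This proves (a).

Every $H^{(i)}_\theta$ is nonnegative, so $F\ge-\sum_i|c_i|-2P=-O(\Lambda T)$. Also $F(0)=H_{\rm idle}(0)=O(q\ell T)$. This proves (b). □

Part (c) and the bounds on the circuits are proved in Appendix D.

# References

[1] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.

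[2] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.

[3] M. Bafna, N. Vyas. Optimal fine-grained hardness of approximation of linear equations. ICALP, 2021.

[4] Z.-Z. Bai, G. Golub, M. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl., 2003.

[5] W. Baur, V. Strassen. The complexity of partial derivatives. Theoret. Comput. Sci., 1983.

[6] C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput., 1989.

[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

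[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. arXiv:1711.00841.

[11] B. Chen, G. Wornell. Analog error-correcting codes based on chaotic dynamical systems. IEEE Trans. Commun., 1998.

[12] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[13] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. STOC, 2021.

[14] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[15] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[16] F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. SIAM J. Math. Anal., 2011.

[17] R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017.

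[18] D. Peaceman, H. Rachford. The numerical solution of parabolic and elliptic differential equations. J. SIAM, 1955.

[19] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[20] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.

[21] Z. Song, D. Woodruff, Z. Yu, L. Zhang. Fast sketching of polynomial kernels of polynomial degree. ICML, 2021.

[22] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

[23] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[24] H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.

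# Appendix

## A Proof of Lemma 5.1

By restricting to a subspace at the end, we may assume that $n$ is a sufficiently large power of two. Let $m=\tilde O(n)$ be a sufficiently large power of two, with $m\ge2n$. Let $\delta=c/\log n$ for a small constant $c$. Start with
$$\phi_0(y)=n^{-1/2}\big(\cos(\sqrt n\,y_a),\ \sin(\sqrt n\,y_a)\big)_{a\le n},$$
padded with zeros to $m$ coordinates. For $0\le i<\log n$, draw $\boldsymbol\Pi_i\in\mathbb R^{m\times m^2}$ as in Theorem 2.4, and set
$$g_i(y)=\phi_i(y/\sqrt2)^{\otimes2},\qquad\phi_{i+1}=\frac{\boldsymbol\Pi_ig_i}{\|\boldsymbol\Pi_ig_i\|}.$$
Take $\phi=\phi_{\log n}$. With the fast Hadamard transform, its circuit has size $\tilde O(n^2)$.

**Uniform sketching.** Below, derivatives are taken along unit-speed lines. We claim that, at all points and along all lines,
$$\big|\|\boldsymbol\Pi_ix\|-\|x\|\big|\le\delta(1+\|x\|)\quad\text{for }x\in\{g_i,g_i',\dots,g_i^{(p+2)},\ g_i\pm g_i'\}.\tag{A.1}$$

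Suppose that (A.1) holds at the earlier stages. Then every normalization so far divides by a number in $[1/2,2]$. The sketching matrices have norm at most $m$. The chain rule therefore bounds the derivatives of $g_i$ up to order $p+3$ by $n^{O(\log n)}$.

The map $g_i$ is periodic in each coordinate, with period at most $2\pi$. It thus suffices to apply Theorem 2.4 on a net of points and directions with mesh $n^{-O(\log n)}$. This net has size $\exp(O(n\log^2n))$, so $m=\tilde O(n)$ suffices. The total failure probability over all stages is at most $(\log n)/m^2\le0.1$.

**First derivatives.** Let $z(t)$ be $\phi_i$ along a line, and let $g(t)=z(t/\sqrt2)^{\otimes2}$. Since $\|z\|=1$, we have $\|g\|=1$, $\langle g,g'\rangle=0$ and $\|g'\|=\|z'\|$.

By (A.1), sketching changes each of these three quantities by $O(\delta)$, as long as $\|z'\|\le2$. Hence sketching and normalizing change the speed by $O(\delta)$. The speed of $\phi_0$ is exactly $1$, so the speed of $\phi$ is $1\pm O(c)$. For small $c$ this gives the bound on $\phi'^\top\phi'$.

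**Higher derivatives.** Put $r_i=\sqrt{n/2^i}\ge1$. Let $K_{j,i}$ be the supremum of $\|\phi_i^{(j)}\|/r_i^{j-1}$ over all points and lines. Then $K_{j,0}\le1$. We show $K_{j,i}=O(1)$ by induction on $j$, the case $j=1$ being done.

For $j\ge2$, any product of at least two derivatives of positive orders summing to $j$ is $O(r_i^{j-2})$ by induction. Differentiating $\|z\|^2=1$ therefore gives $\langle z,z^{(j)}\rangle=O(r_i^{j-2})$. We also have
$$\|z^{(j)}\otimes z+z\otimes z^{(j)}\|^2=2\|z^{(j)}\|^2+2\langle z,z^{(j)}\rangle^2 .$$
The Leibniz rule now gives
$$\|g^{(j)}\|\le2^{(1-j)/2}\|z^{(j)}\|+O(r_i^{j-2})\le K_{j,i}\,r_{i+1}^{j-1}+O(r_{i+1}^{j-2}).$$

The normalization map has first derivative of norm at most $1+O(\delta)$. Its higher derivatives are $O(1)$, and in the chain rule they multiply products of lower derivatives. Using (A.1), we obtain
$$K_{j,i+1}\le(1+O(\delta))K_{j,i}+O(\delta+1/r_{i+1}).$$
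Since $\delta\log n=O(1)$ and $\sum_i1/r_i=O(1)$, the induction closes. Finally $r_{\log n}=1$, and polarization turns the directional bounds into operator-norm bounds. □

## B Proof of Lemma 5.2

**(a)** Write $y_l=\Theta(y_{l-1},z_l)$, where
$$\Theta(y,x)=2y+\phi'(2y)^\top\big(x-\phi(2y)\big).$$
When $\|x-\phi(2y)\|<3\tau$, we have $\|\partial_y\Theta\|\le\frac15+6C_\phi\tau\le\frac12$. All other derivatives of $\Theta$ up to order $p+1$ are then $O(1)$.

Let $b_{j,l}$ be the supremum of $\|\nabla^jy_l\|$ on $\{E_l<9\}$. The chain rule gives
$$b_{j,l}\le\tfrac12\,b_{j,l-1}+O\Big(\big(1+\max_{1\le i<j}b_{i,l-1}\big)^j\Big).$$
By induction on $j$, we get $b_{j,l}=O(1)$ uniformly in $l$. On $\{E<9\}$, (5.1) also gives $\|2^{-\ell}y_\ell-z_0\|\le\sum_{l\ge1}2^{-l}\cdot6\tau\le1$.

On $\{E_{l-1}<9\}$, the maps $E_{l-1}$ and $e_l$ are therefore tame. The $l$-th summand of $W$ is constant on $\{E_{l-1}>2\}$, and $\mathrm{cap}(\|\cdot\|^2)$ is bounded with bounded derivatives. So $W$ is tame everywhere. The gates are tame on $\{E<9\}$ and vanish on $\{E\ge4\}$.

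**(b)** Each bracket in the definition of $W$ lies between $\min\{\|e_l\|^2,9\}$ and $10$. If $E\le1$, then $W=E$. Both inequalities follow.

**(c)** If $\|z_l\|>2$, then $\|e_l\|>1$, so $E_l>2$. All later summands are locally constant, and the earlier ones do not involve $z_l$. The $l$-th summand is nondecreasing in $\|e_l\|$, and $\langle e_l,z_l\rangle\ge\|z_l\|^2-\|z_l\|>0$.

**(d)** Let $l\le\ell$ be the largest index with $E_{l-1}\le2$. The summands after the $l$-th are locally constant. By (5.1), the tuple $(y_0,e_1,\dots,e_l)$ is a smooth coordinate system for $(z_0,\dots,z_l)$. We choose a direction with $\dot e_i=e_i$ for $i\le l$.

For $i<l$ we have $\|e_i\|\le2\tau$. Differentiating (5.1) gives
$$\dot y_i=\mathbf G_i\,\dot y_{i-1}+\phi'(2y_{i-1})^\top e_i,\qquad\|\mathbf G_i-2\mathbf I\|\le4C_\phi\tau\le\tfrac12 .$$
Set $\dot y_{l-1}=0$ and solve these equations backwards. Then $\|\dot y_{i-1}\|\le\frac23(\|\dot y_i\|+4\tau)$, so $\|\dot y_i\|\le8\tau$ for all $i<l$.

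In the original coordinates, the direction is $\xi_0=\dot y_0$ and $\xi_i=e_i+2\phi'(2y_{i-1})\dot y_{i-1}$ for $1\le i\le l$. Put $\xi_i=0$ for $i>l$. Since $\|e_i\|\le3$, the required norm bounds hold.

Every summand of $W$ has nonnegative derivative along $\xi$. A summand with $E_{i-1}\le1$ contributes $2\|e_i\|^2/\tau^2$. These contributions total at least $2\min\{E,1\}$, which is at least $W/\bar W$ by (b). □

## C Proof of Main Lemma 2

Let $m_0=2^{\lceil\sqrt{\log k}\rceil+1}$ and $\eta=1/(9m_0^2)$. A call with matrix $\mathbf I+\mathbf S/\nu$ approximates $\nu\mathbf M_\nu^{-1}\rho$ to within $\eta$. This error can produce a residual as large as about $\eta/\nu$, so we clean it up using larger shifts.

**Claim C.1.** *For $\nu\ge\lambda$ there is a procedure $\mathrm{Solve}_\nu$, making $O(2^{\sqrt{\log k}})$ calls, with the following property. If $\|\rho\|\le1$ and all answers are correct, it returns $y$ with $\|\mathbf M_\nu y-\rho\|\le\eta$.*

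*Proof.* If $\nu\ge1/\eta$, return $\rho/\nu$. Otherwise let $y^*=\mathbf M_\nu^{-1}\rho$, and make one call to obtain $\hat u$ with $\|\hat u-\nu y^*\|\le\eta$. The vector $\rho'=\rho+(m_0-1)\hat u$ has norm at most $2m_0$. Set
$$y=2m_0\cdot\mathrm{Solve}_{m_0\nu}\big(\rho'/(2m_0)\big).$$
Since $\mathbf M_{m_0\nu}y^*=\rho+(m_0-1)\nu y^*$, equation (3.1) gives
$$\|\mathbf M_\nu y-\rho\|\le\|\mathbf M_{m_0\nu}(y-y^*)\|\le3m_0\eta=\sqrt\eta .$$
Repeat this once on the residual divided by $\sqrt\eta$, and add the rescaled correction. The residual is then at most $\eta$. The recursion has two branches and depth at most $\sqrt{\log k}+O(1)$. □

Put $\delta_0=1/(8000T)$ and $\alpha=\frac{T-1}{T+1}$.

**Step.** The residual $\rho=b-\mathbf M_\mu a$ has norm at most $1$. Apply $\mathrm{Solve}_\lambda$ to successive residuals, scaled by $1,\eta^{-1},\eta^{-2},\dots$. After $\lceil\log\delta_0/\log\eta\rceil$ rounds we have $y$ with $\|\mathbf M_\lambda y-\rho\|\le\delta_0$. Output $\hat x=a+(1+\alpha)y$.

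Because $\mu=\lambda/T$,
$$\mathbf I-(1+\alpha)\mathbf M_\mu\mathbf M_\lambda^{-1}=\alpha\,(\lambda\mathbf I-\mathbf S)(\lambda\mathbf I+\mathbf S)^{-1}.$$
The right-hand side is $\alpha$ times an orthogonal matrix. Also $\|\mathbf M_\mu\mathbf M_\lambda^{-1}\|\le1$ by (3.1). Hence $\|b-\mathbf M_\mu\hat x\|\le\alpha\|\rho\|+2\delta_0$. Squaring gives $\Phi(\hat x)\le\beta\Phi(a)+1$.

**Copy.** All calls use the matrix $\mathbf I$. By (3.1), $\|a\|\le2/\mu$. Put $h_i=2\eta^i/\mu$ and $x_0=0$. Call $i+1$ has query $(a-x_i)/h_i$, and we set $x_{i+1}=x_i+h_i\hat u_{i+1}$.

By induction, $\|a-x_i\|\le h_i$. Output the first $x_i$ with $h_i\le\delta_0$. This output depends only on the answers. Since $\|\mathbf M_\mu\|\le2$, it satisfies $\Phi(\hat x)\le\Phi(a)+1$.

Finally, pad both programs with zero queries to a common length $q=O(2^{\sqrt{\log k}}\log kT)$. □

## D Proof of Theorem 2: Smoothness and Size Half

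**Smoothness.** Let $\frac12\|\mathbf B_0(w,s)\|^2$ be the sum, over all cells, of the terms $2^j\frac\Omega2(\|\bar{\mathbf M}u-v\|^2+\|v\|^2)$. These terms are the same in every transition. The matrix $\mathbf B_0$ can be taken square and block diagonal, with $\|\mathbf B_0\|^2=O(\Omega k^2)$. It remains to show that the rest of $F$ is tame.

By Lemma 5.2(a), the derivatives of $\mathrm{val}$ of orders $1,\dots,p+1$ are $O(2^{-\ell})$ on $\{E<9\}$. Every term in the chain rule for $\rho_i$ or $\delta_t$ contains at least one such derivative. By the choice of $\ell$, these functions are tame in the unscaled cell variables wherever all the cells they involve have $E<9$.

This region contains the support of the corresponding gates. Therefore $\bar\rho_i$ and $2^{-j}U_t$ are tame everywhere. They are also bounded, by $2$ and $\Lambda/2$ respectively. By (6.1) and Lemma 5.2, each cell potential minus its fixed quadratic is then tame, jointly in the cell variables and $\theta$.

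So each remaining term of $H_\theta$ has the form $2^jg$, where $j$ is its height and $g$ is tame. The function $g$ involves only cells stored at scale at least $2^{j-1}$. It varies with $\theta$ only during transitions of length at least $2^j$. A derivative of order $i\ge1$ in $(w,s)$ is thus at most a tame number times $2^j2^{-(j-1)i}$, which is tame.

There are tamely many such terms. Every ratio $|c_i|/P_i$ is tame as well, which handles the scalar terms in (7.5). This proves Theorem 2(c).

**Size.** The dimension is $D=1+2(J+1)q(3n+\ell m)$, a tame multiple of $n$.

A transition involves $2(J+1)q$ cell potentials and $O(J)$ terms $U_t$. These can be evaluated by following one path from the root and running $O(J)$ programs on the stored values. Decoding a register uses $\ell$ evaluations of $\phi$ and $\ell$ products with $\phi'^\top$, each costing $\tilde O(n^2)$ by back-propagation. Hence a transition is evaluated by a tame multiple of $N$ gates.

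One circuit serves all transitions, given control bits that specify the current node and the position in Lines 2–4, or the last transition. Selection is done by multiplying by these bits. For an integer $i$, the control bits of the transition containing $[i,i+1]$ are found from the bits of $i\bmod P$ by descending the tree. The total length and cost of a subtree depend only on its height. So the control bits and the offsets in (7.5) take tamely many gates. Bit $j$ of $i\bmod P$, for $2^j<P$, equals
$$\chi\Big(2+2^j\sin\big(\pi(i+\tfrac12)/2^j\big)\Big).$$

This gives a circuit $\hat F(w,s,i)$ for (7.5), with $s$ replaced by $s-i+(i\bmod P)$. Since $\zeta$ is constant outside $[1/4,3/4]$, it equals $F(w,s)$ whenever $i$ is an integer and $s\in[i-\frac14,i+\frac54]$.

Let $\mathrm{st}$ be a fixed smooth staircase equal to $i$ on $[i-\frac14,i+\frac54]$ for every even integer $i$. Put $\chi_0(s)=\chi(\frac32-\sin\pi s)$. Then
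$$F(w,s)=\chi_0(s)\,\hat F\big(w,s,\mathrm{st}(s)\big)+\big(1-\chi_0(s)\big)\,\hat F\big(w,s,\mathrm{st}(s-1)+1\big),$$
because each copy of $\hat F$ is correct wherever its coefficient is nonzero. The circuits for $X$ and $\mathbf B_0$ obey the same size bound. All three circuits can be written down in time a tame multiple of $N$. □

## E Proof of the Converse in Corollary 2.3

Let $(f,\mathbf B,\varepsilon)$ be a penalized least squares instance with $\varepsilon\le1$. Put $\nu=\varepsilon^{1/4}$ and $\mathbf Q=\mathbf B^\top\mathbf B+\nu^2\mathbf I$. Then, everywhere,
$$\mathbf Q-2\sqrt\varepsilon\,\mathbf I\preceq\nabla^2f\preceq\mathbf Q .$$

Start at $x=0$. Given $g=\nabla f(x)$, find $h$ with $\|\mathbf Qh+g\|\le\varepsilon/10$ and move to $x+h$. We have
$$\|\nabla f(x+h)\|\le\frac\varepsilon{10}+2\sqrt\varepsilon\,\|h\|,\qquad f(x+h)\le f(x)+\frac\varepsilon{10}\|h\|-\frac{\sqrt\varepsilon}2\|h\|^2 .$$
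If $x+h$ is not $\varepsilon$-critical, then $\|h\|\ge0.45\sqrt\varepsilon$, and $f$ drops by at least $\varepsilon^{3/2}/20$. So $O(\varepsilon^{-3/2})$ steps suffice.

To find $h$, solve
$$\begin{pmatrix}\nu\mathbf I&\mathbf B\\-\mathbf B^\top&\nu\mathbf I\end{pmatrix}\begin{pmatrix}h'\\h\end{pmatrix}=\begin{pmatrix}0\\-g/\nu\end{pmatrix}.$$
If the left side minus the right side is $(r_1,r_2)$, then $\mathbf Qh+g=\mathbf B^\top r_1+\nu r_2$. A residual of norm $\varepsilon/20$ therefore suffices. Along the run we have $\|g\|^2\le2(f(x)-\inf f)\le2$, so this takes $O(\log(2/\varepsilon))$ halvings.

After division by $2$, the matrix has norm at most $1$ and inverse of norm at most $2\varepsilon^{-1/4}$. Its instance size is $O(N)$. Repeating each halving a logarithmic number of times makes all of them succeed with probability at least $1/2$. Hence $\mathsf{pls}\le\frac32+\frac14\,\mathsf{lin}$. □
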